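\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Sharp Threshold for the Block Newton Method\\ in $\ell_0$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what is lost when the off-diagonal Jacobian block is omitted from Newton's method for $\ell_0$-regularized least squares, as proposed by Ye and Li. The existing analysis uses a line search and a proximal parameter $\tau=O(1/n)$. We show that the unregularized block iteration with unit steps converges on every strongly convex quadratic with smoothness constant $L$ if and only if $\tau L\le 4/5$. The threshold for the full Jacobian is $1$. Below $4/5$, convergence also holds for singular Hessians and small regularization, and the number of index changes has a bound independent of the dimension. Above $4/5$, we construct an open set of problems on which the iteration, started at the origin, cycles through ten index sets forever.
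\end{abstract}

\noindent\textbf{Keywords:} sparse optimization, block Newton method, global convergence, cycling, sharp threshold

\section{Introduction}

Sparse solutions are sought in compressed sensing \cite{CRT,Donoho}, in variable selection and in signal processing. A basic model for these tasks is
\begin{align}\label{P}
\min_{x\in\R^n}\ f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle,
\end{align}
where $\lambda>0$ and $\|x\|_0$ is the number of nonzero entries of $x$. We assume that $H$ is symmetric, that $\ell I\preceq H\preceq LI$ with $0\le\ell<L$, and that $f_*:=\inf f>-\infty$. Up to a constant, these $f$ are exactly the least squares losses, including the underdetermined ones.

First-order methods for \eqref{P}, such as iterative hard thresholding (IHT, \cite{BD,Lu}), threshold a gradient step of length $\tau$. They decrease the objective when $\tau L<1$.

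Several second-order methods use thresholding only to select an index set, and then take a Newton step. Examples are the primal dual active set method (PDAS, \cite{IK}), its continuation version (PDASC, \cite{JJL}) and the Newton method NL0R \cite{ZPX}. The Jacobian of the underlying equation is block upper triangular. Recently, Ye and Li \cite{YL} proposed a modified block Newton method (MBNL0R), which discards the off-diagonal block and adds a regularization $\mu_k\le D$. They give global and local quadratic convergence results for general smooth $f$. These use an Armijo line search and require, among other things, $\tau<1/(n(2L+D))$. The analyses in \cite{ZPX,YLbox} also need $\tau=O(1/n)$. This is a serious restriction, because $\tau$-stationarity becomes weaker as $\tau$ decreases. Hybrid methods \cite{ZXWP,XTY} avoid it by moving to the proximal gradient point and taking a safeguarded Newton step from there, so the off-diagonal block does not arise in them.

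The discarded block has no effect once the index set is fixed. Its role is therefore global, and it is natural to ask: \emph{for which $\tau$ can it be discarded, with no safeguard in its place, without losing convergence?} Active set Newton methods are known to cycle in other settings. Ben Gharbia and Gilbert \cite{BG} give examples for linear complementarity problems, and \cite[Example 3.1]{JJL} is a cycle of PDAS for \eqref{P}. The latter uses the full Jacobian and has $\tau L>1$. For the block iteration, we know of no earlier cycle with $\tau L<1$ and no earlier convergence result with $\tau$ independent of $n$.

In this paper, we show that the threshold is $\tau L=4/5$. The block iteration with unit steps converges from every starting point whenever
\[
\tau(5L-\ell+2D)<4 .
\]
On quadratics, this enlarges the range of $\tau$ in \cite{YL} by a factor of at least $8n/5$, and it needs neither a line search nor a gradient fallback. Conversely, for every $\tau L>4/5$ the iteration fails on an open set of strongly convex problems. Since the full Newton iteration converges for $\tau L<1$, discarding the block costs exactly one fifth of the range of $\tau$.

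The paper is arranged as follows. Section 2 recalls stationarity and the full Newton iteration. Section 3 states the block method. Section 4 proves convergence below the threshold, and Section 5 constructs the cycles above it. Section 6 concludes.

Notations. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, $\one$ for the all-ones vector and $\one_T$ for the indicator vector of $T$. The complement of $T$ is $T^c$. Subvectors and submatrices are denoted by $x_T$ and $H_{T,J}$, and $A^\dagger$ is the pseudoinverse of $A$. Throughout, $h:=\sqrt{2\tau\lambda}$ and $g^k:=\nabla f(x^k)$.

\section{Preliminaries}

In this section, we recall the setting of \cite{ZPX} and the threshold for the full Jacobian.

\begin{definition}
A point $x$ is \emph{$\tau$-stationary} if $x\in{\rm Prox}_{\tau\lambda\|\cdot\|_0}(x-\tau\nabla f(x))$. Equivalently, $\nabla_if(x)=0$ and $|x_i|\ge h$ for $i\in\supp(x)$, and $\tau|\nabla_if(x)|\le h$ for all other $i$.
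\end{definition}

Given $x^k$, define
\[
\tilde T_k:=\{i:\ |x_i^k-\tau g_i^k|\ge h\},\qquad
F_\tau(x;T):=\begin{bmatrix}\nabla_Tf(x)\\ x_{T^c}\end{bmatrix}.
\]
We consider two rules for the working set $T_k$. The \emph{eager rule} is $T_k=\tilde T_k$. The \emph{lazy rule}, used in \cite{ZPX,YL}, is the same except that it keeps $T_k=T_{k-1}$ when $k\ge1$ and $\tilde T_k\subseteq T_{k-1}$. With $T=T_k$, Newton's equation for $F_\tau(\cdot\,;T)=0$ is
\begin{align}\label{full}
H_{T,T}\,d_T=H_{T,T^c}\,x^k_{T^c}-g^k_T,\qquad d_{T^c}=-x^k_{T^c}.
\end{align}
Thus $x^k+d$ minimizes $f$ over the vectors supported in $T$. The next result follows from the standard descent argument for hard thresholding pursuit \cite{Foucart}. We include it for comparison.

\begin{proposition}\label{prop:full}
Let $H\succ0$, and let $x^{k+1}=x^k+d$ with \eqref{full} and the eager rule. If $\tau L<1$, then $x^k$ is eventually constant and $\tau$-stationary. If $\tau L>1$, the iteration can cycle.
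\end{proposition}

\begin{proof}
Let $\Phi=f+\lambda\|\cdot\|_0$, and let $p$ equal $x^k-\tau g^k$ on $T_k$ and zero elsewhere. Then $p$ is a proximal gradient point with support $T_k$, so
\[
\Phi(x^{k+1})\le\Phi(p)\le\Phi(x^k)-\tfrac12(1/\tau-L)\|p-x^k\|^2 .
\]
The iterates take finitely many values. If $\tau L<1$, it follows that $p=x^k$ for some $k$. This point is $\tau$-stationary, and $x^{k+1}=x^k$. If $\tau L>1$, take $n=1$, $H=L$ and $b=Lt$ with $h/(\tau L)<t<h$. The iteration then alternates between $0$ and $t$.
\end{proof}

\section{Block Newton Method with Unit Steps}

The direction of \cite{YL} omits the term $H_{T,T^c}x^k_{T^c}$ in \eqref{full} and replaces $H_{T,T}$ by $H_{T,T}+\mu_kI$. Taking unit steps along it gives the following method.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} Block Newton method with unit steps

\smallskip
\textbf{S0.} Choose $\tau>0$, $D\ge0$, $x^0$, and the eager or the lazy rule. Set $k=0$.

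\textbf{S1.} Compute $\tilde T_k$ and $T_k$.

\textbf{S2.} Choose $\mu_k\in[0,D]$. Set $d^k_{T_k}=-(H_{T_k,T_k}+\mu_kI)^\dagger g^k_{T_k}$ and $d^k_{T_k^c}=-x^k_{T_k^c}$.

\textbf{S3.} Set $x^{k+1}=x^k+d^k$ and $k=k+1$. Go to \textbf{S1}.
}}
\medskip

The choice of regularization in \cite{YL} is
\begin{align}\label{mu}
\mu_k=\min\{\|F_\tau(x^k;T_k)\|^2,\ D\}.
\end{align}
Since $f$ is bounded below, $g^k_T$ lies in the range of $H_{T,T}$ for every $T$. Hence the linear system in \textbf{S2} is solved exactly even when it is singular.

Some change to the line search of \cite{YL} is unavoidable if $\tau$ is to be independent of $n$ for arbitrary $\lambda$. That search damps only $d_{T_k}^k$, and it requires $f$ to decrease whenever $\langle g^k,d^k\rangle<0$. Take $f(x)=\frac L2\|x-p\|^2$ with
\[
p=(h/2,\dots,h/2,\ h/(\tau L)),\qquad x^0=(h/2,\dots,h/2,\ 0).
\]
Then $T_0=\{n\}$, $\langle g^0,d^0\rangle<0$ and $f(x^0)=h^2/(2\tau^2L)$. Every trial point has $f\ge(n-1)Lh^2/8$, so no step is accepted if $\tau L\ge2/\sqrt{n-1}$.

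For the analysis, we rescale the problem. Put
\[
K=\tau H,\quad c=\tau b/h,\quad \theta=\tau L,\quad m=\tau\ell,\quad \nu_k=\tau\mu_k,\quad \nu=\tau D,
\]
and define
\[
\varphi(x):=\frac{f(hx)}{2\lambda}=\tfrac12\langle x,Kx\rangle-\langle c,x\rangle,\qquad w(x):=-\nabla\varphi(x)=c-Kx .
\]
In all lemmas and proofs below, $x^k$ denotes the iterate divided by $h$, and $w^k:=w(x^k)$. Then $\tilde T_k=\{i:|x_i^k+w_i^k|\ge1\}$, and a step has two stages:
\begin{align}
&y^k=x^k+u^k,\qquad \supp(u^k)\subseteq T_k,\qquad (Ku^k+\nu_ku^k)_{T_k}=w^k_{T_k},\label{stage1}\\
&x^{k+1}_{T_k}=y^k_{T_k},\qquad x^{k+1}_{T_k^c}=0.\label{stage2}
\end{align}
The first stage updates $T_k$ as if the departing coordinates were to stay. The second stage removes them.

\section{Global convergence}

Throughout this section, we assume that
\begin{align}\label{eps}
\varepsilon:=4-\tau(5L-\ell+2D)>0 .
\end{align}
We use the parameters
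\[
\gamma:=\frac1{\theta+\nu/2},\qquad \beta:=\frac1{1-(\theta-m)/4}.
\]
Since $1/\beta-1/\gamma=\varepsilon/4$, they satisfy
\begin{align}\label{bg}
1\le\beta<\gamma\le1/\theta,\qquad \gamma-\beta=\beta\gamma\varepsilon/4\ge\beta\varepsilon/4 .
\end{align}
Put $T_{-1}:=\supp(x^0)$, and denote the entering and departing indices by
\[
S_k:=T_k\setminus T_{k-1},\qquad J_k:=T_{k-1}\setminus T_k .
\]
Under either rule, $\supp(x^k)\subseteq T_{k-1}$ and $\tilde T_k\subseteq T_k\subseteq\tilde T_k\cup T_{k-1}$. Consequently,
\begin{align}\label{SJ}
S_k=\{i\notin T_{k-1}:\ |w_i^k|\ge1\},\qquad |x_j^k+w_j^k|<1\quad(j\in J_k).
\end{align}

We begin with a variant of the classical cocoercivity inequality.

\begin{lemma}\label{lem:coco}
If $\supp(u)\subseteq T$ and $v=Ku$, then
\[
\langle u,Ku\rangle\ge\frac{\|v_T\|^2}{\theta}+\frac{\|v_{T^c}\|^2}{\theta-m}.
\]
\end{lemma}

\begin{proof}
Let $A=K_{T,T}$, so that $v_T=Au_T$. Since $(K-mI)(\theta I-K)\succeq0$, we have $\|v\|^2\le(\theta+m)\langle u,Ku\rangle-\theta m\|u\|^2$. Subtracting $\|v_T\|^2$ gives
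\[
\|v_{T^c}\|^2\le\langle u_T,(A-mI)(\theta I-A)u_T\rangle\le\frac{\theta-m}{\theta}\langle u_T,A(\theta I-A)u_T\rangle .
\]
The second inequality holds because $t-m\le(1-m/\theta)t$ for $t\le\theta$. The right-hand side equals $(\theta-m)(\langle u,Ku\rangle-\|v_T\|^2/\theta)$.
\end{proof}

The next lemma bounds the effect of a departing index by its gradient at the \emph{next} iterate.

\begin{lemma}\label{lem:step}
For every $k\ge0$,
\[
2\varphi(x^{k+1})-2\varphi(x^k)\le-\gamma\sum_{i\in S_k}(w_i^k)^2+\beta\sum_{j\in J_k}\max\{1,(w_j^{k+1})^2\}.
\]
\end{lemma}

\begin{proof}
Write $x,y,u,w,T,J$ for the quantities at step $k$, and let $w^+=w^{k+1}$ and $v=Ku$. For a quadratic, $2\varphi(p')-2\varphi(p)=-\langle w(p)+w(p'),p'-p\rangle$. We apply this to \eqref{stage1} and \eqref{stage2}. Since $w(y)=w-v$, we obtain
\begin{align*}
2\varphi(y)-2\varphi(x)&=-\langle u,Ku\rangle-2\nu_k\|u\|^2,\\
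2\varphi(x^{k+1})-2\varphi(y)&=\sum_{j\in J}x_j(w_j-v_j+w_j^+).
\end{align*}
By Lemma \ref{lem:coco}, the sum of these is at most
\begin{align}\label{split}
-\sum_{i\in T}\Big[\frac{v_i^2}{\theta}+2\nu_ku_i^2\Big]+\sum_{j\in J}\Big[x_j(w_j+w_j^+)-x_jv_j-\frac{v_j^2}{\theta-m}\Big].
\end{align}

\textbf{Case 1:} $i\in T$. Here $w_i=v_i+\nu_ku_i$, so the Cauchy--Schwarz inequality gives
\[
w_i^2\le(\theta+\nu_k/2)\,(v_i^2/\theta+2\nu_ku_i^2).
\]
The $i$th bracket in \eqref{split} is therefore at least $\gamma w_i^2$.

\textbf{Case 2:} $j\in J$. We have $-x_jv_j-v_j^2/(\theta-m)\le(\theta-m)x_j^2/4$. Put $r=\max\{1,|w_j^+|\}$. By \eqref{SJ}, the $j$th bracket is at most
\[
x_j(x_j+w_j)+x_jw_j^+-x_j^2/\beta\ \le\ 2r|x_j|-x_j^2/\beta\ \le\ \beta r^2 .
\]
Since $S_k\subseteq T$, the claim follows.
\end{proof}

If $|w_j^{k+1}|\ge1$, then the departing index $j$ returns at the next step, and the increase it caused is recovered. To record this, let $\varphi_*=\inf\varphi$ and define
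\[
E_k:=\sum_{i\in S_k}\big((w_i^k)^2-1\big)\ge0,\qquad V_k:=2\varphi(x^k)-2\varphi_*+\beta\big(|T_{k-1}|-E_k\big).
\]
Like the forward-backward envelope \cite{TSP}, this potential subtracts squared gradient entries from the objective. Note that it charges $\beta\lambda$ per index in the original units, not $\lambda$.

\begin{lemma}[Descent property]\label{lem:descent}
For every $k\ge0$, we have $V_k\ge0$ and $V_{k+1}\le V_k-(\gamma-\beta)|S_k|$.
\end{lemma}

\begin{proof}
We have $E_k\le\|w^k\|^2\le2\theta(\varphi(x^k)-\varphi_*)$, and $\beta\theta<1$ by \eqref{bg}. Hence $V_k\ge0$.

By \eqref{SJ}, every $j\in J_k$ with $|w_j^{k+1}|\ge1$ belongs to $S_{k+1}$. Lemma \ref{lem:step} thus yields
\[
2\varphi(x^{k+1})-2\varphi(x^k)\le-\gamma(|S_k|+E_k)+\beta(|J_k|+E_{k+1}).
\]
As $|T_k|-|T_{k-1}|=|S_k|-|J_k|$, we get $V_{k+1}-V_k\le-(\gamma-\beta)(|S_k|+E_k)$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:conv}
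Suppose that \eqref{eps} holds. Let $\{x^k\}$ be generated by Algorithm 1 with either rule and any $\mu_k\in[0,D]$, and put
\[
N_0:=\frac4\varepsilon\Big(\frac{f(x^0)-f_*}{\lambda}+\|x^0\|_0\Big).
\]
\begin{itemize}
\item[(i)] $\sum_k|S_k|\le N_0$ and $\sum_k|J_k|\le2N_0$. In particular, $T_k$ equals a fixed set $T_\infty$ for all large $k$.
\item[(ii)] The whole sequence converges to a point $x^*$ with $F_\tau(x^*;T_\infty)=0$ and $\tau\|\nabla f(x^*)\|_\infty\le h$. Under the eager rule, $x^*$ is $\tau$-stationary.
\item[(iii)] If $D=0$, then $x^k=x^*$ for all $k\ge6N_0+1$.
\item[(iv)] If $\mu_k$ is given by \eqref{mu}, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^3)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\beta\ge1$, we have $V_0\le\beta\varepsilon N_0/4$. Lemma \ref{lem:descent} and \eqref{bg} give the first bound. Moreover, $\sum_k|J_k|\le\|x^0\|_0+\sum_k|S_k|\le2N_0$.

(ii) Write $T=T_\infty$ and $A=K_{T,T}$, and consider $k$ so large that $T_{k-1}=T_k=\dots=T$. Then $x^{k+1}=y^k$, and both $w_T^k$ and $u_T^k$ lie in the range of $A$. If $T=\emptyset$ or $A=0$, the sequence is constant from then on. Otherwise, let $\alpha$ be the least positive eigenvalue of $A$. By \eqref{stage1}, $w_T^{k+1}=\nu_ku_T^k$, and so
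\begin{align}\label{rate}
\|u^k\|\le\frac{\|w_T^k\|}{\alpha},\qquad \|w_T^{k+1}\|\le\frac{\nu_k}{\nu_k+\alpha}\|w_T^k\| .
\end{align}
As $\nu_k\le\nu$, both sequences decay geometrically. Hence $x^k$ converges to a point $x^*$ supported in $T$ with $w_T(x^*)=0$. For $i\notin T$, we have $|w_i^k|<1$, so $|w_i(x^*)|\le1$. Under the eager rule, $|x_i^k+w_i^k|\ge1$ for $i\in T$, so $|x_i^*|\ge1$.

(iii) By (i), $T_k\ne T_{k-1}$ for at most $3N_0$ values of $k$. Hence some even $k\le6N_0$ satisfies $T_{k-1}=T_k=T_{k+1}$. The first equality gives $w^{k+1}_{T_k}=0$, and the second then gives $x^{k+2}=x^{k+1}$. Under either rule, the point and the set remain fixed afterwards.

(iv) For large $k$, the vector $(x^*-x^k)_T$ lies in the range of $A$, and $A$ maps it to $w_T^k$. Thus $\alpha\|x^k-x^*\|\le\|w_T^k\|\le\theta\|x^k-x^*\|$. Also $\nu_k=O(\|w_T^k\|^2)$ by \eqref{mu}. The claim follows from \eqref{rate}.
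\end{proof}

\section{Cycling above the threshold}

In this section, we show that the constant $4/5$ cannot be improved. We fix $\theta=\tau L>4/5$ and a number
\[
4/5<\vartheta<\min\{\theta,6/5\}.
\]
We first prescribe a periodic motion of sixteen coordinates, suggested by the equality cases of Lemma \ref{lem:step}. Auxiliary coordinates then turn it into an exact, stable orbit. Replication makes their contribution to $\|K\|$ negligible. Finally, we steer the iteration from the origin to the orbit.

For $K\succ0$, let $B_T(x)$ denote the unregularized step with a \emph{prescribed} set $T$. It takes the unique $y$ with $y_{T^c}=x_{T^c}$ and $w_T(y)=0$, and sets the entries of $y$ outside $T$ to zero. The map $B_T$ is affine. Its linear part $M_T$ is obtained in the same way with $c=0$.

\subsection{The core}

Phase indices are taken modulo $10$. The core $\Omega$ consists of two disjoint triples $A_0,A_1$ and ten further indices $s_0,\dots,s_9$. Put $A_k:=A_{k\bmod2}$ and $P_k:=A_k\cup\{s_k\}$, so that $P_k\cap P_{k+1}=\emptyset$. On $\R^\Omega$, let
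\[
K_0:=\vartheta I-\tfrac1{20}\one\one^\top .
\]
Its eigenvalues are $\vartheta$ and $\vartheta-4/5>0$. For $0<\eta<1/5$, define $p^k,\omega^k\in\R^\Omega$ by
\[
\begin{array}{c|cccc}
 & P_k & A_{k+1} & s_{k+1} & s_{k+i}\ (2\le i\le9)\\ \hline
p^k & \frac54(1-\eta) & 0 & 0 & 0\\[3pt]
\omega^k & -\frac14(1-\eta) & 1+\eta & -(1+\eta) & \frac{i-5}4(1-\eta)
\end{array}
\]
These will be the core parts of the iterate and of $w$. Directly from the table,
\begin{align}
&|p_i^k+\omega_i^k|>1\ \ (i\in P_{k+1}),\qquad |p_i^k+\omega_i^k|<1\ \ (i\in\Omega\setminus P_{k+1}),\label{core1}\\
&(\omega^{k+1}-K_0p^k)_{P_{k+1}}=0.\label{core2}
\end{align}
Define
\[
G_k:=2\cdot\one-K_0p^k-\omega^k,\qquad r^k:=G_{k+1}-G_k,
\]
and
\begin{align}\label{sigma}
\sigma:=-2\langle r^k,p^k+p^{k+1}\rangle-\langle r^k,K_0^{-1}r^k\rangle .
\end{align}
A permutation that swaps $A_0$ with $A_1$ and sends each $s_j$ to $s_{j+1}$ preserves $K_0$ and advances the phase by one. Hence $\sigma$ does not depend on $k$. The next lemma is where the value $4/5$ is decisive.

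\begin{lemma}\label{lem:sigma}
For all sufficiently small $\eta>0$, we have $\sigma>0$.
\end{lemma}

\begin{proof}
By continuity, it suffices to take $\eta=0$. Put $q=5\vartheta/4\in(1,3/2)$. Then $r^k=q(\one_{P_k}-\one_{P_{k+1}})+\omega^k-\omega^{k+1}$. Its entries are $q-\frac54$ on $P_k$, $\frac54-q$ on $A_{k+1}$, $-q-\frac34$ at $s_{k+1}$, and $\frac14$ at the other eight indices. They sum to zero, so $K_0^{-1}r^k=r^k/\vartheta$. Moreover,
\[
\langle r^k,p^k+p^{k+1}\rangle=-\tfrac52,\qquad \|r^k\|^2=4+8(q-1)^2 .
\]
Therefore $\sigma=5-\|r^k\|^2/\vartheta=4(q-1)(3-2q)/\vartheta>0$.
\end{proof}

We fix such an $\eta$ from now on.

\subsection{Completion to a stable orbit}

We need a way to add coordinates that cancel errors without disturbing the orbit.

\begin{lemma}[Extension]\label{lem:ext}
Let $K\succ0$, let $y,y'$ be two points, and put $\delta=y'-y$. Suppose that matrices $Z,Y$ satisfy $Y^\top Z=I$, $Z^\top K\delta=0$ and $Y^\top\delta=0$. Define
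\[
K^+=\begin{bmatrix}K&KZ-\kappa Y\\ (KZ-\kappa Y)^\top&Z^\top KZ-\kappa I\end{bmatrix},\qquad
c^+=\begin{bmatrix}c\\ (KZ-\kappa Y)^\top y\end{bmatrix}.
\]
Then $K^+\succ0$ for small $\kappa>0$. The new entries of $c^+-K^+(x,0)$ vanish for $x=y$ and $x=y'$. Furthermore, $K^+(Z\xi,-\xi)=(\kappa Y\xi,0)$ for every $\xi$.
\end{lemma}

\begin{proof}
The Schur complement of $K$ in $K^+$ is $\kappa I-\kappa^2Y^\top K^{-1}Y$, which is positive definite for small $\kappa$. The second claim follows from $(KZ-\kappa Y)^\top\delta=0$. The third follows by multiplication.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
There are disjoint sets $C_0,\dots,C_9$ of new indices, data $(K,c)$ on $\Omega\cup C_0\cup\dots\cup C_9$ with $K\succ0$ and $K_{\Omega,\Omega}=K_0$, and points $\bar x^0,\dots,\bar x^9$ with the following properties, where $U_k:=P_{k+1}\cup C_k\cup C_{k+1}$.
\begin{itemize}
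\item[(a)] $\supp(\bar x^k)=P_k\cup C_k$, $\bar x^k_\Omega=p^k$ and $w_\Omega(\bar x^k)=\omega^k$.
\item[(b)] $B_{U_k}(\bar x^k)=\bar x^{k+1}$.
\item[(c)] For $i\in C_j$, we have $|w_i(\bar x^k)|>1$ if $k=j-1$, and $|w_i(\bar x^k)|<1$ otherwise. All entries of $c$ exceed $1$.
\item[(d)] The matrix $R:=M_{U_9}\cdots M_{U_0}$ satisfies $R^2=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $C_j=\{a_j\}$, and set
\[
\bar x^k=p^k+e_{a_k},\qquad \bar y^k=p^k+p^{k+1}+e_{a_{k+1}} .
\]
Coordinates added later are zero in these vectors, so adding them does not change the existing entries of $w(\bar x^k)$ and $w(\bar y^k)$. The vector $\bar y^k$ agrees with $\bar x^k$ outside $U_k$, and setting it to zero there gives $\bar x^{k+1}$. Thus (b) is equivalent to
\begin{align}\label{need}
w_{P_{k+1}}(\bar y^k)=0,\qquad w_{C_k}(\bar y^k)=0,\qquad w_{C_{k+1}}(\bar y^k)=0\qquad\text{for all }k.
\end{align}

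\textbf{Step 1: closing the orbit.} Let $G$ have columns $G_0,\dots,G_9$, and define
\[
K=\begin{bmatrix}K_0&G\\ G^\top&Q\end{bmatrix},\qquad Q=G^\top K_0^{-1}G+\frac\sigma2I,\qquad c_\Omega=2\cdot\one .
\]
Lemma \ref{lem:sigma} gives $K\succ0$. By the definition of $G_k$, we have $w_\Omega(\bar x^k)=\omega^k$. Hence $w_\Omega(\bar y^k)=\omega^{k+1}-K_0p^k$, which vanishes on $P_{k+1}$ by \eqref{core2}.

By the phase symmetry, the diagonal of $Q$ is constant. Together with \eqref{sigma}, this gives
\[
Q_{k+1,k+1}-Q_{k,k+1}=\tfrac12\langle r^k,K_0^{-1}r^k\rangle+\tfrac\sigma2=-\langle r^k,p^k+p^{k+1}\rangle .
\]
It follows that $(K\bar y^k)_{a_j}=\langle G_j,p^k+p^{k+1}\rangle+Q_{j,k+1}$ has the same value for $j=k$ and $j=k+1$. By symmetry, this value does not depend on $k$. We take it as the value of every $c_{a_j}$. Then \eqref{need} holds.

\textbf{Step 2: timing the entries.} Define $\rho$ on the integers modulo $10$ by $\rho(-1)=2$, $\rho(2)=\rho(3)=1/2$, and $\rho=0$ elsewhere. Add an index $t_j$ to each $C_j$, with
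\[
c_{t_j}=2,\qquad K_{t_j,a_l}=K_{a_l,t_j}=2-\rho(l-j).
\]
Its other off-diagonal entries are zero. The new diagonal entries are chosen large enough that $K\succ0$. Then
\begin{align}\label{trigger}
w_{t_j}(\bar x^k)=\rho(k-j),\qquad w_{t_j}(\bar y^k)=\rho(k+1-j).
\end{align}
Since $\rho(0)=\rho(1)=0$, condition \eqref{need} still holds.

\textbf{Step 3: stability.} Let $J=U_9\setminus U_0=P_0\cup C_9$ and $\delta=\bar y^1-\bar y^0$. We have $\delta_{a_2}=1$, and $(K\delta)_{t_0}=\rho(1)-\rho(2)=-1/2$ by \eqref{trigger}. The matrices with columns
\[
Z_i=e_i+2(K\delta)_i\,e_{t_0},\qquad Y_i=e_i-\delta_i\,e_{a_2}\qquad(i\in J)
\]
therefore satisfy the hypotheses of Lemma \ref{lem:ext} for the pair $\bar y^0,\bar y^1$. Apply that lemma and put the new indices into $C_1$. This preserves \eqref{need}.

Let $v$ be supported in $U_9$. The vector $(Zv_J,-v_J)$ agrees with $v$ outside $U_0$. Its image under the extended matrix is supported in $J\cup\{a_2\}$, which is disjoint from $U_0$. Hence $M_{U_0}v$ is the part of $(Zv_J,-v_J)$ in $U_0$, and so it is supported in $\{t_0\}\cup C_1$.

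Apply Lemma \ref{lem:ext} again, with the pair $\bar y^1,\bar y^2$ and $Z=Y=e_{t_0}$. Its hypotheses hold because $\rho(2)=\rho(3)$ and $\bar y^1_{t_0}=\bar y^2_{t_0}=0$. Put the new index $t'$ into $C_2$. This preserves \eqref{need}. It also preserves the conclusion of the previous paragraph, since $t'\notin U_9\cup U_0$.

Now $K(e_{t_0}-e_{t'})$ is a multiple of $e_{t_0}$, so it vanishes on $U_1$. Consequently, $M_{U_1}$ maps every vector supported in $\{t_0\}\cup C_1$ to a multiple of $e_{t'}$. Also $M_{U_2}e_{t'}=0$, because $t'\in U_2$. Thus $R$ annihilates all vectors supported in $U_9$. Its range consists of such vectors, which proves (d).

\textbf{Step 4: change of basis.} Substitute $x=Wx'$, where $W$ is block diagonal, with the identity on $\Omega$ and an invertible block $W_j$ on each $C_j$. Then $K,c,w$ become $W^\top KW$, $W^\top c$, $W^\top w$. Each $C_j$ is contained in $U_k$ or disjoint from it. Hence the maps $B_{U_k}$ are conjugated by $W$, and (b) and (d) persist.

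The invertible matrices $W_j$ for which $W_j^{-1}e_{a_j}$ has no zero entry are dense. Choose one whose columns are all close to $e_{t_j}$. Then (a) holds. For $i\in C_j$, the new $c_i$ is close to $2$, and the new $w_i(\bar x^k)$ is close to $\rho(k-j)$ by \eqref{trigger}. This proves (c).
\end{proof}

\subsection{Replication}

The matrix just constructed may have a large norm. We now reduce the norm while keeping the orbit. We say that $x$ \emph{strictly selects} $T$ if $|x_i+w_i(x)|>1$ for $i\in T$ and $|x_i+w_i(x)|<1$ for $i\notin T$.

\begin{lemma}[Attracting cycle]\label{lem:rep}
There are data $(K,c)$ with $0\prec K\prec\theta I$ and all $c_i>1$, points $\bar x^k$ and distinct sets $U_k$ ($k$ modulo $10$) such that:
\begin{itemize}
\item[(a)] $\bar x^k$ strictly selects $U_k$, $B_{U_k}(\bar x^k)=\bar x^{k+1}$, and $\supp(\bar x^{k+1})\not\subseteq U_{k-1}$;
\item[(b)] the nonzero entries of each $\bar x^k$ exceed $1$ in absolute value;
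\item[(c)] $M_{U_9}\cdots M_{U_0}$ has spectral radius less than $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the function of Lemma \ref{lem:complete} as $\hat\varphi(p,z)$, where $p\in\R^\Omega$, $z\in\R^C$ and $C=\bigcup_jC_j$. Denote its Hessian by $\hat K$ and its orbit by $(p^k,z^k)$. For a large integer $N$, define
\[
\varphi(p_{(1)},\dots,p_{(N)},z):=\sum_{l=1}^N\hat\varphi(p_{(l)},z/N),\qquad \bar x^k:=(p^k,\dots,p^k,Nz^k).
\]
Let $U_k$ now consist of $C_k\cup C_{k+1}$ and all copies of $P_{k+1}$. The Hessian $K$ of $\varphi$ is positive definite, and
\[
\|K\|\le\max\{\vartheta,\|\hat K_{C,C}\|/N\}+\|\hat K_{\Omega,C}\|/\sqrt N<\theta
\]
for large $N$.

At a point $(p,\dots,p,Nz)$, each entry of $\nabla\varphi$ equals the corresponding entry of $\nabla\hat\varphi(p,z)$. Hence all $c_i>1$, and on such points $B_{U_k}$ acts as in Lemma \ref{lem:complete}. In particular, $B_{U_k}(\bar x^k)=\bar x^{k+1}$.

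Strict selection on the cores is \eqref{core1}. On $C_j$ with $j\ne k$, it follows from Lemma \ref{lem:complete}(c). On $C_k$, it holds for large $N$ because $z^k$ has no zero entry there. For the same reason, and because $\frac54(1-\eta)>1$, (b) holds. The copies of $P_{k+1}$ lie in $\supp(\bar x^{k+1})\setminus U_{k-1}$. This proves (a).

For (c), split the space into the vectors with equal core copies and the vectors $(v_{(1)},\dots,v_{(N)},0)$ with $\sum_lv_{(l)}=0$. Both subspaces are invariant under every $M_{U_k}$. On the first, the product is nilpotent by Lemma \ref{lem:complete}(d). On the second, the couplings to $C$ cancel, so each copy evolves under $K_0$ alone. A copy $v$ supported in $P_k$ is sent to the vector supported in $P_{k+1}$ with entries
\[
\big(\vartheta I-\tfrac1{20}\one\one^\top\big)^{-1}\tfrac1{20}\one\one^\top v_{P_k},\qquad \one\in\R^4 .
\]
This map has norm $1/(5\vartheta-1)<1/3$. An eigenvector of the product with nonzero eigenvalue is supported in $U_9$, so its copies are supported in $P_0$. The eigenvalue thus has modulus less than $3^{-10}$.
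\end{proof}

\subsection{Nonconvergence from the origin}

\begin{theorem}[Cycling]\label{thm:cycle}
Let $\tau L>4/5$. The following statements hold for both the eager and the lazy rule.
\begin{itemize}
\item[(i)] For every $\lambda>0$, there are a dimension $n$, a number $\bar\mu>0$, a nonempty open set of pairs $(H,b)$ with $0\prec H\prec LI$, and a neighborhood of the origin with the following property. For every such pair, every $x^0$ in the neighborhood and all $\mu_k\in[0,\bar\mu]$, the sets $T_k$ of Algorithm 1 have period $10$ for $k\ge2$, and $\{x^k\}$ does not converge.
\item[(ii)] For every $D>0$, there is a problem \eqref{P} with $0\prec H\prec LI$ on which Algorithm 1 with $x^0=0$ and the regularization \eqref{mu} does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: reaching the cycle.} Take $\varphi$, $\bar x^k$ and $U_k$ from Lemma \ref{lem:rep}, and put $\bar w=-\nabla\varphi(\bar x^0)$. On $\R^3$, let
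\[
\psi(\zeta)=\tfrac12\langle\zeta,\Gamma\zeta\rangle-\tfrac{13}8\zeta_1-\tfrac{49}{16}\zeta_2,\qquad
\Gamma=\frac18\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.
\]
Note that $0\prec\Gamma\prec I/2$. For a large integer $N'$, consider the quadratic
\[
\varphi(x)+\sum_{l=1}^{N'}\psi(\zeta^{(l)})+\frac2{N'}\langle\bar w,x-\bar x^0\rangle\sum_{l=1}^{N'}\zeta_1^{(l)} .
\]
The Hessian of the last term has norm $2\|\bar w\|/\sqrt{N'}$. For large $N'$, the full Hessian therefore lies strictly between $0$ and $\theta I$. We claim that the eager iteration from the origin with $\nu_k=0$ is as follows. All copies of $\zeta$ remain equal.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccc}
\toprule
$k$ & $x$ & $\zeta$ & negative gradient in $\zeta$ & selected in $x$ & selected in $\zeta$\\
\midrule
$0$ & $0$ & $0$ & $(\frac{13}8+O(1/N'),\frac{49}{16},0)$ & all & $\{1,2\}$\\
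$1$ & $\bar x^0$ & $(\frac12,12,0)$ & $(0,0,-\frac32)$ & $\supp(\bar x^0)$ & $\{2,3\}$\\
$2$ & $\bar x^0$ & $(0,16,-8)$ & $(-\frac38,\frac1{16},0)$ & $U_0$ & $\{2,3\}$\\
$\ge3$ & $\bar x^{k-2}$ & $(0,\frac{49}3,-\frac{49}6)$ & $(-\frac5{12}+O(1/N'),0,0)$ & $U_{k-2}$ & $\{2,3\}$\\
\bottomrule
\end{tabular}
\end{center}

At $k=0$, all of $x$ is selected because $c_i>1$. At the point in row $1$, the gradient in $x$ is $\nabla\varphi(\bar x^0)+\bar w=0$, and the gradient in $\zeta_1,\zeta_2$ is also zero. This point is thus the first iterate. Its selection in $x$ follows from Lemma \ref{lem:rep}(b).

At $k=1$, the first stage keeps $\zeta_1=1/2$ fixed. It leaves $x$ unchanged and moves $\zeta$ to $(\frac12,16,-8)$. The second stage gives row $2$. From then on $\zeta_1=0$, so $x$ follows the cycle of Lemma \ref{lem:rep}, while $(\zeta_2,\zeta_3)$ moves to the minimizer of $\psi(0,\cdot,\cdot)$ and stays there. This proves the claim.

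All selections in the table are strict for large $N'$. A new index enters at every step $k\ge1$: the copies of $\zeta_3$ at $k=1$, and the copies of $P_{k-1}$ at $k\ge2$. Hence the lazy rule produces the same sets.

\textbf{Step 2: perturbation.} From now on, $(K,c)$ are the data of the enlarged problem. Let $X^k$ and $T_k^\circ$ be the points and sets in the table. The composition of the ten steps with prescribed sets $T^\circ_3,\dots,T^\circ_{12}$ is an affine map that fixes $X^3$.

Its linear part has spectral radius less than $1$. Indeed, one step removes any error in the coordinates $\zeta_1^{(l)}$, and the next removes any error in the other $\zeta$ coordinates. The remaining error in $x$ decays by Lemma \ref{lem:rep}(c).

Choose a norm in which this affine map is a strict contraction. Let $\mathcal B$ be a closed ball about $X^3$ in that norm. Take it so small that, for $0\le j\le9$, every point of its image after $j$ steps strictly selects $T^\circ_{3+j}$ and is at distance less than $1/2$ from $X^{3+j}$ in the maximum norm.

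A step with a prescribed set is continuous in the point, in $(K,c)$ and in $\nu_k\ge0$. By compactness, there is $\bar\nu>0$ such that these properties persist for all nearby data and all $\nu_k\in[0,\bar\nu]$, and such that ten steps still map $\mathcal B$ into itself. After shrinking the perturbations, the first three steps from any point near the origin select $T_0^\circ,T_1^\circ,T_2^\circ$ and end in $\mathcal B$.

By induction, $T_k=T_k^\circ$ for all $k$ under both rules, and the iterates stay in a fixed bounded set. Each core coordinate is zero infinitely often and exceeds $1/2$ infinitely often. Setting $H=K/\tau$, $b=hc/\tau$ and $\bar\mu=\bar\nu/\tau$ proves (i).

\textbf{Step 3: the regularization \eqref{mu}.} Keep $(K,c)$ fixed, and let $b=hc/\tau$ vary with $\lambda$. In terms of the rescaled iterates, \eqref{mu} gives
\[
\mu_k\le2\tau\lambda\big(\|w^k_{T_k}\|^2/\tau^2+\|x^k_{T_k^c}\|^2\big).
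\]
For small $\lambda$, the right-hand side is at most $\bar\mu$ on the bounded set of Step 2. By induction, $\mu_k\le\bar\mu$ for every $k$, and (ii) follows.
\end{proof}

In the example for (ii), every nonzero entry of $c$ exceeds $1$. It therefore also meets the requirement $\lambda<\min\{\frac\tau2|\nabla_if(0)|^2:\nabla_if(0)\ne0\}$ of \cite{ZPX,YL}. It does not contradict their theorems, which concern small $\tau$ and safeguarded steps.

Combining the two theorems answers the question of Section 1.

\begin{corollary}[Sharp threshold]
Fix $\tau,L>0$ and either index rule. Algorithm 1 with $D=0$ converges for every $n$, every $0\prec H\preceq LI$ and all $b,\lambda,x^0$ if and only if $\tau L\le4/5$. For $4/5<\tau L<1$, it fails on an open set of problems on which the full Newton iteration of Proposition \ref{prop:full} terminates.
\end{corollary}

\begin{proof}
If $\tau L\le4/5$ and $H\succ0$, we may take $\ell>0$. Then \eqref{eps} holds, and Theorem \ref{thm:conv} applies. The other statements follow from Theorem \ref{thm:cycle} and Proposition \ref{prop:full}.
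\end{proof}

By \eqref{eps}, a problem on which the unregularized method fails must satisfy $\ell/L\le5-4/(\tau L)$. Any family of counterexamples must therefore become ill-conditioned as $\tau L$ decreases to $4/5$.

\section{Conclusion}

In this paper, we showed that omitting the off-diagonal Jacobian block lowers the convergence threshold of Newton's method for $\ell_0$-regularized least squares from $\tau L=1$ to exactly $\tau L=4/5$. Below this value, the unregularized block method needs no safeguard, and its number of iterations has a bound independent of the dimension. Above it, the method has attracting cycles that are reached from the origin. Our results concern quadratic losses. For a fixed regularization cap $D>0$, they place the threshold for $\tau$ between $4/(5L+2D)$ and $4/(5L)$, and we have not determined its position in that interval.

\end{document}
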